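\documentclass[a4paper,10pt]{article}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Iteration schemes for monotone operators and the inner points of their domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the closed convex sets $C$ in a Hilbert space for which zeros of all maximal monotone operators with domain $C$ can be found by evaluating the operator. This is possible if and only if $C$ has nonempty intrinsic core. In that case a cutting plane scheme converges strongly to the zero of least norm, or diverges to infinity when there is no zero. It needs no continuity and no local boundedness, and it also works on many nonclosed domains, such as Sobolev spaces. On every other closed convex set no deterministic scheme converges to a solution, even weakly, for all strongly monotone operators, and none does so for all convex functionals that attain their minimum.
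\end{abstract}

\section{Introduction}

This paper answers the following question. On which closed convex domains can a zero of an arbitrary maximal monotone operator be computed from values of the operator, without the use of resolvents? Call $c\in D$ an \emph{inner point} of a convex set $D$ if for every $x\in D$ there is a $t>0$ with $c+t(c-x)\in D$. The set of inner points is known as the intrinsic core. We show that a convergent scheme exists exactly when the domain has an inner point. For example, the sets $\{u: -1\le u\le 1\}$ and $\{u: u\ge0\}$ in $L^2(0,1)$ both have empty interior. On the first, one scheme solves every solvable problem. On the second, no deterministic scheme can even compute $(I+A)^{-1}0$ for all $A$. The positive half of the result does not require a closed domain. It covers every maximal monotone operator whose domain is a Banach space continuously embedded in the Hilbert space, and so applies to unbounded differential operators.

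Bruck [3] proved strong convergence of a regularised explicit iteration, assuming that the iterates stay in the domain and that they and the operator values remain bounded. Nevanlinna treated bounded or continuous operators in [11]. In [12], building on Perov and Yurgelas [13], he removed every assumption except that the domain is the whole space. That assumption enters through Rockafellar's local boundedness theorem [14], which gives nothing when the domain has empty interior. The later methods for constrained problems known to us keep some substitute for it. For instance, Bello Cruz and Iusem [1] need a single valued operator with a uniform continuity property. D\'{\i}az Mill\'an [4] allows multivalued operators, but needs an oracle with bounded outputs which approximately computes the Minty gap. Here an evaluation returns an arbitrary element of $Ax$, and nothing is assumed about its size.

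The ingredients of our scheme are classical: regularisation in stages as in [12], the cutting planes of Kelley [8], restriction to the convex hull of earlier points as in simplicial decomposition [7], and averaging with the weights of an accuracy certificate [9]. The main difficulty is to show that each stage ends. This is done by Lemma 2, which takes the place of local boundedness. It was suggested by Simons' approach [15] to James' weak compactness theorem. The negative half uses a resisting oracle in the manner of Nemirovski and Yudin [10]. We give no bound on the number of evaluations, and, unlike the scheme in [12], ours stores all evaluations of the current stage.

\section{Iteration scheme}

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and let $A$ be a maximal monotone operator in $H$, see [2]. We assume that
\begin{equation}
D(A)\ \text{has an inner point } c, \qquad D(A)=\bigcup_{\mu\ge1}D_\mu, \tag{2.1}
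\end{equation}
where $D_1\subset D_2\subset\cdots$ are bounded closed convex sets containing $c$. The point $c$ and the sets $D_\mu$ are regarded as known.

Fix $y_0\in Ac$ and a positive sequence $\{\theta_\mu\}$ decreasing to $0$. If $D(A)$ is closed, we always take
$$D_\mu=\{x\in D(A): |x-c|\le\theta_\mu^{-2}\}.$$
Choose $0<\eta_\mu\le\frac12$ such that
\begin{equation}
\eta_\mu\,|y_0+\theta_\mu c|^2\le\theta_\mu^3, \tag{2.2}
\end{equation}
and put $K_\mu=(1-\eta_\mu)D_\mu+\eta_\mu c$.

The scheme runs in stages $\mu=1,2,\dots$. During stage $\mu$ it keeps a finite list of pairs $[u_i,y_i]$ with $u_i\in K_\mu$ and $y_i\in Au_i$. For the current list we write
\begin{equation}
l_i(z)=(y_i+\theta_\mu u_i,\ z-u_i),\qquad f=\max_i l_i,\qquad P=\operatorname{conv}\{u_i\}. \tag{2.3}
\end{equation}

\smallskip
{\bf Step 1} \ Let the list consist of the single pair $[c,y_0]$, and set $k=1$.

\smallskip
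{\bf Step 2} \ Let $u$ minimise $f$ on $P$. If $f(u)\ge-1/k$, go to Step 3. Otherwise take any $y\in Au$, add $[u,y]$ to the list and repeat Step 2.

\smallskip
{\bf Step 3} \ Let $u$ minimise $f$ on $K_\mu$. If $f(u)\ge-\theta_\mu^2/4$, go to Step 4. Otherwise take any $y\in Au$, add $[u,y]$ to the list, replace $k$ by $k+1$ and go to Step 2.

\smallskip
{\bf Step 4} \ Choose weights $\omega_i\ge0$ with sum $1$ such that
\begin{equation}
\sum_i\omega_i\, l_i(z)\ge-\theta_\mu^2/4\quad\text{for all } z\in K_\mu, \tag{2.4}
\end{equation}
and set $x_\mu=\sum_i\omega_iu_i$. Begin stage $\mu+1$ at Step 1.

\smallskip
The minimisers exist by weak compactness, and the weights exist by the minimax theorem recalled in Section 3. The auxiliary problems involve only the set $K_\mu$ and finitely many known affine functions.

\bigskip
{\bf Theorem 1} \ {\it Let $A$ be maximal monotone and satisfy (2.1). Then, however the choices in the scheme are made, every stage ends after finitely many evaluations. If $A$ has a zero, then $x_\mu$ converges strongly to the zero of least norm. If $A$ has no zero, then $|x_\mu|\to\infty$. If $D(A)$ is closed, then in either case $\theta_\mu x_\mu\to-a^0$, where $a^0$ is the point of $\overline{R(A)}$ nearest to the origin.}

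\bigskip
For $D(A)=H$ these are the conclusions of the theorem in [12].

To state the converse we use a very wide notion of a scheme. Let $C\subset H$ be closed and convex. A \emph{scheme on $C$} is any rule which, for $n=1,2,\dots$, assigns to the first $n-1$ answers a query point $u_n\in C$ and an approximation $x_n\in H$. The $n$th answer is the germ of the operator at $u_n$, that is, its equivalence class when operators agreeing near $u_n$ are identified. In particular the whole set $Au_n$ is revealed. When a functional is to be minimised, the answer is the germ of the functional. The rule may depend on $C$ in any way, and it need not be continuous or computable.

\bigskip
{\bf Theorem 2} \ {\it For a nonempty closed convex set $C\subset H$ the following are equivalent.

\smallskip
(a) $C$ has an inner point.

\smallskip
(b) There is a scheme on $C$ such that, for every maximal monotone $A$ with $D(A)=C$, the approximations converge strongly to a zero of $A$ if there is one, and tend to infinity if there is none.

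\smallskip
(c) There is a scheme on $C$ such that, for every maximal monotone $A$ with $D(A)=C$, the approximations converge weakly to the zero of $I+A$.

\smallskip
(d) There is a scheme on $C$ such that, for every lower semicontinuous convex functional $\varphi$ with $\operatorname{dom}\varphi=D(\partial\varphi)=C$ which attains its minimum, the approximations converge weakly to a minimiser.}

\bigskip
Condition (a) holds if $C$ has interior points, is finite dimensional, or has a centre of symmetry. It fails for the positive cones of $\ell^2$ and $L^2(0,1)$, since there no element $u\ge0$ has multiples which dominate every $z\ge 0$.

\section{Proof of Theorem 1}

We use the following known results.

\smallskip
\emph{Demiclosedness} [2]. If $B$ is maximal monotone, $y_n\in Bz_n$, $z_n\to z$ strongly and $y_n\to y$ weakly, then $y\in Bz$. Hence the sets
\begin{equation}
F_m=\{z\in D(B):\ |y|\le m\ \text{ for some } y\in Bz\},\qquad m=1,2,\dots, \tag{3.1}
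\end{equation}
are closed in $H$. Their union is $D(B)$.

\emph{Local boundedness} [14]. A monotone operator from a Banach space into its dual is locally bounded at every interior point of its domain.

\emph{Minimax theorem} [6]. Let $X$ be compact and convex, let $Y$ be convex, and let $G$ be a real function on $X\times Y$ which is affine in each variable and continuous in the first. Then $\max_X\inf_Y G=\inf_Y\max_X G$.

\emph{Ekeland's principle} [5]. Let $\Phi$ be bounded and continuous on a complete metric space. For every point $s$ and every $\varepsilon>0$ there is a point $x$ such that $\Phi(x)\ge\Phi(s)$ and $\Phi(z)\le\Phi(x)+\varepsilon\operatorname{dist}(z,x)$ for all $z$.

\bigskip
Assume for the moment that every stage ends. We claim that
\begin{equation}
(y+\theta_\mu x_\mu,\ x_\mu-u)\le\theta_\mu^2\quad\text{for all } u\in D_\mu,\ y\in Au. \tag{3.2}
\end{equation}
Write $\theta=\theta_\mu$ and $\eta=\eta_\mu$. By monotonicity $l_i(u)\le(y+\theta u_i,u-u_i)$. The right hand side is concave in $u_i$, so
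$$\sum_i\omega_il_i(u)\le(y+\theta x_\mu,\ u-x_\mu).$$
By monotonicity again,
$$l_i(c)\le(y_0+\theta c,\ c-u_i)-\theta|c-u_i|^2\le|y_0+\theta c|^2/(4\theta).$$
Now (2.4) at $z=(1-\eta)u+\eta c$ and (2.2) give $(1-\eta)(y+\theta x_\mu,x_\mu-u)\le\theta^2/2$, which implies (3.2).

Every $u\in D(A)$ lies in $D_\mu$ for large $\mu$. If a subsequence of $\{x_\mu\}$ converges weakly to $\bar x$, then (3.2) gives $(y,u-\bar x)\ge0$ whenever $y\in Au$, and $0\in A\bar x$ by maximality. So $|x_\mu|\to\infty$ if there is no zero. Otherwise let $p$ be the point of least norm in the closed convex set $A^{-1}0$. Taking $u=p$ and $y=0$ in (3.2), we get $(x_\mu,x_\mu-p)\le\theta_\mu$ for large $\mu$. Thus $\{x_\mu\}$ is bounded and
$$|x_\mu-p|^2\le\theta_\mu-(p,\ x_\mu-p).$$
Each weak subsequential limit $\bar x$ is a zero and therefore satisfies $(p,\bar x-p)\ge0$. Hence $x_\mu\to p$.

Let $D(A)$ be closed, and let $p_\mu$ be the zero of $A+\theta_\mu I$. Strong monotonicity gives $|p_\mu-c|\le|y_0+\theta_\mu c|/\theta_\mu$, so $p_\mu\in D_\mu$ for large $\mu$. Then (3.2) with $u=p_\mu$ and $y=-\theta_\mu p_\mu$ gives $|x_\mu-p_\mu|^2\le\theta_\mu$. For every maximal monotone operator one has $\theta_\mu p_\mu\to-a^0$, see [11] or [12, Lemma 2]. Hence $\theta_\mu x_\mu\to-a^0$.

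\bigskip
It remains to show that stage $\mu$ ends. Put $B=A+\theta_\mu I$, $K=K_\mu$ and $\delta=\theta_\mu^2/4$. From now on we use only that $B$ is maximal monotone with $D(B)=D(A)$, and that the gradient of $l_i$ lies in $Bu_i$. We may therefore translate and assume $c=0$.

The set $K-K$ is symmetric, convex and weakly compact. So it is the unit ball of a Banach space $E$, with norm $\|\cdot\|$, which is continuously embedded in $H$ and contains $K$. Let $\Omega$ be the interior of $D(B)\cap E$ in $E$. By Lemma 1 below there is a $\nu>0$ such that
\begin{equation}
K+\nu(K-K)\subset\Omega. \tag{3.3}
\end{equation}
We can view $B$ as a monotone operator from $E$ into $E^*$. Thus for every $x\in\Omega$ there are $M,R>0$ such that
\begin{equation}
|(y,v)|\le M\|v\|\quad\text{for all } v,z\in E,\ \ \|z-x\|\le R,\ \ y\in Bz. \tag{3.4}
\end{equation}
This gives no bound on $|y|$. A bar over a set will always denote closure in $H$.

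While Step 2 is being repeated, $P$ and $k$ do not change. Since $P\subset\Omega$ is compact in $E$, the bound in (3.4) holds with one $M$ for all $z\in P$. A new point $u$ satisfies $l_i(u)<-1/k$, and hence $\|u-u_i\|>1/(kM)$, for all earlier points $u_i$. By compactness Step 2 is repeated only finitely many times in a row.

Suppose that the stage does not end. Then Step 3 adds a point $a_k$ for every $k=1,2,\dots$. Let $f_k$ and $P_k$ be the current $f$ and $P$ just before $a_k$ is added. Since $f_k\ge-1/k$ on $P_k$, the minimax theorem gives a convex combination $\ell_k=\sum\omega_il_i$ of the current functions $l_i$ with
\begin{equation}
\ell_k\ge-1/k\quad\text{on } P_k. \tag{3.5}
\end{equation}
With the same weights put $q_k=\sum\omega_iu_i\in P_k$. By monotonicity
\begin{equation}
\ell_k(z)\le(y,\ z-q_k)\quad\text{for all } z\in D(B),\ y\in Bz. \tag{3.6}
\end{equation}
Let $Q$ be the increasing union of the $P_k$. It is a convex subset of $K$ containing all $a_k$ and $q_k$. For $j\ge k$ we have $\ell_k(a_j)\le f_j(a_j)<-\delta$. So a weak cluster point $a\in\overline Q$ of $\{a_j\}$ satisfies $\ell_k(a)\le-\delta$ for all $k$.

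By (3.5) and (3.6), the numbers $\ell_k(0)$ are bounded, and $\sup_k\ell_k(z)<\infty$ for every $z$ in a ball of $E$ centred at $0$. By the uniform boundedness principle the linear parts of the $\ell_k$ are bounded in $E^*$. Along a subnet, $\ell_k$ converges pointwise on $E$ to a continuous affine function $\ell$ on $E$, and $q_k$ converges weakly in $H$ to some $q\in\overline Q$. Then
$$\ell\ge0\ \text{ on } Q,\qquad \ell(a)\le-\delta,\qquad \ell(z)\le(y,z-q)\ \text{ for } z\in\Omega,\ y\in Bz.$$
The set $\Sigma=(1+\nu)\overline Q-\nu a$ is convex, closed in $H$ and bounded in $E$. It lies in $\Omega$ by (3.3), and it contains $\overline Q$, hence $q$. On its subset $(1+\nu)Q-\nu a$, which is dense in the norm of $H$, we have $\ell\ge\nu\delta$. This contradicts Lemma 2 below.

The theorem is thus reduced to the two lemmas, in which we keep the notation above.

\bigskip
{\bf Lemma 1.} {\it There is a $\nu>0$ for which (3.3) holds.}

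\medskip
{\it Proof.} Write $D=D(B)$. We first show that $-tD_\mu\subset D$ for some $t>0$. If not, there are $z_n\in D_\mu$ with $-4^{-n}z_n\notin D$ for $n\ge1$. The point $z=\sum2^{-n}z_n$ lies in $D_\mu$, and so does each $z-2^{-n}z_n$. As $0$ is an inner point, $-sz\in D$ for some $0<s\le1$. The midpoint of $-sz$ and $s(z-2^{-n}z_n)$ is $-s2^{-n-1}z_n$, and it lies in $D$. For large $n$ this gives $-4^{-n}z_n\in D$, a contradiction.

Since $K=(1-\eta_\mu)D_\mu$, for small $\nu>0$ we have
$$K+2\nu(K-K)\subset(1+2\nu)(1-\eta_\mu)D+(2\nu/t)D\subset D.$$
This implies (3.3). \hfill$\Box$

\bigskip
{\bf Lemma 2.} {\it Let $\Sigma\subset\Omega$ be convex, closed in $H$ and bounded in $E$. Let $q\in\Sigma$, and let $\ell$ be a continuous affine function on $E$ such that
\begin{equation}
\ell(z)\le(y,\ z-q)\quad\text{for all } z\in\Sigma,\ y\in Bz. \tag{3.7}
\end{equation}
Then there is no $\gamma>0$ for which $\{z\in\Sigma:\ell(z)\ge\gamma\}$ is dense in $\Sigma$ in the norm of $H$.}

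\medskip
{\it Proof.} Call $\Sigma$ \emph{exceptional} if it is a counterexample for some $q,\ell,\gamma$. We shall show that, for every $m$, each exceptional set contains an exceptional set disjoint from $F_m$. If an exceptional set existed, we would then obtain a decreasing sequence of nonempty bounded closed convex subsets of $D(B)$, the $m$th of which misses $F_m$. These sets have a common point, which is impossible because $D(B)=\bigcup F_m$.

So let $\Sigma,q,\ell,\gamma$ be a counterexample and fix $m$. Let $d>0$ be an upper bound for $|z-z'|$, $\|z-z'\|$ and $|\ell(z)-\ell(z')|$ over $z,z'\in\Sigma$.

\smallskip
\emph{Choice of a point $x$.} The set
$$S=\{z\in\Sigma:\ \sup_{y\in Bz}(y,z-q)<\gamma\}$$
contains $q$. By Baire's theorem some $F_N$ contains a nonempty relatively open subset of $\overline S$, in the topology of $H$. Take a point $s\in S$ in this subset, and $\varepsilon>0$ with $\sup_{y\in Bs}(y,s-q)<\gamma-\varepsilon$. There is a $\rho>0$ such that for every $x\in\overline S$ with $|x-s|\le\rho$ some $y^0\in Bx$ satisfies
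\begin{equation}
|y^0|\le N,\qquad (y^0,\ x-q)\le\gamma-\varepsilon. \tag{3.8}
\end{equation}
Indeed, otherwise demiclosedness would give a $y\in Bs$ with $(y,s-q)\ge\gamma-\varepsilon$.

Put $L=d/\rho$ and $\Phi(z)=\ell(z)-L|z-s|$. The set $\overline S$ is also closed in $E$, and $\Phi$ is bounded on it and continuous in the norm of $E$. Ekeland's principle gives an $x\in\overline S$ with $\Phi(x)\ge\Phi(s)$ and
\begin{equation}
\Phi(z)\le\Phi(x)+\frac{\varepsilon}{2d}\,\|z-x\|\quad\text{for all } z\in\overline S. \tag{3.9}
\end{equation}
The first inequality implies $|x-s|\le\rho$. Fix $y^0\in Bx$ as in (3.8), and $M,R$ as in (3.4). By (3.7), $\ell(x)\le\gamma-\varepsilon$.

\smallskip
\emph{A functional at $x$.} Choose $0<\tau<1$ and then $\rho_1>0$ so small that, with $\kappa=\tau\varepsilon/2$,
$$\tau d+L(\rho_1+\tau d)<\varepsilon/2,\qquad N\rho_1\le\kappa.$$
The set $W=\{w\in\Sigma:\ \ell(w)\ge\gamma,\ |w-x|\le\rho_1\}$ is convex, and $x\in\overline W$ by the density assumption. Let $\Xi$ be the weak$^*$ compact convex set of all $\xi\in E^*$ of norm at most $M$ such that
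\begin{equation}
\xi(z-x)\le(y,\ z-x)\quad\text{for all } z\in\Sigma,\ y\in Bz. \tag{3.10}
\end{equation}
We claim that some $\xi\in\Xi$ satisfies
\begin{equation}
\xi(w-x)\ge\kappa\quad\text{for all } w\in W. \tag{3.11}
\end{equation}
By the minimax theorem it is enough to find such a $\xi$ for each $w\in W$ separately. Put
$$v=(1-\tau)(w-x)+\tau(q-x),\qquad z_t=x+tv\in\Sigma,\quad 0<t\le1.$$
Then $\|v\|\le d$, $|v|\le\rho_1+\tau d$ and $\ell(x+v)\ge\gamma-\tau d$. Therefore
$$\Phi(z_t)-\Phi(x)\ge t\,(\varepsilon-\tau d-L|v|)>\frac{t\varepsilon}2\ge\frac{\varepsilon}{2d}\,\|z_t-x\|.$$
By (3.9), $z_t\notin S$. So there is a $y_t\in Bz_t$ with $(y_t,z_t-q)\ge\gamma-t$. For small $t$ the functionals $(y_t,\cdot)$ have norm at most $M$ in $E^*$. Let $\xi$ be a weak$^*$ cluster point of them as $t\to0$. Since $\|z_t-x\|\to0$, we get $\xi(x-q)\ge\gamma$, and monotonicity gives $\xi\in\Xi$ and $\xi(v)\ge(y^0,v)$. Using (3.8) we obtain
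\begin{align*}
(1-\tau)\,\xi(w-x)&=\xi(v)+\tau\,\xi(x-q)\\
&\ge(1-\tau)(y^0,w-x)-\tau(y^0,x-q)+\tau\gamma\ \ge\ \tau\varepsilon-N\rho_1\ \ge\ \kappa.
\end{align*}
This proves the claim. Fix a $\xi\in\Xi$ satisfying (3.11).

\smallskip
\emph{The smaller exceptional set.} Choose $0<t\le r\le\frac12$ with $2rd\le R$ and $tMd\le r\kappa/2$. Choose $w_0\in W$ with $m|w_0-x|<\kappa$, and put $q'=x+t(w_0-x)$. By (3.10) and (3.11), every $y\in Bq'$ satisfies $(y,w_0-x)\ge\kappa$, and hence $|y|>m$. Thus $q'\notin F_m$. For $\rho_2>0$ let $\Sigma'$ be the closure in $H$ of the convex set
$$Z=\{q'+r(w-x):\ w\in W,\ |w-x|\le\rho_2\}.$$
Then $q'\in\Sigma'$. Since $F_m$ is closed, $\Sigma'$ misses $F_m$ if $\rho_2$ is small. Further,
$$\Sigma'\subset x+(t+r)(\Sigma-x)\subset\Sigma,$$
so $\|z-x\|\le R$ for $z\in\Sigma'$. For $z\in\Sigma'$ and $y\in Bz$, (3.10) and (3.4) now give
$$(y,\ z-q')=(y,\ z-x)-t\,(y,\ w_0-x)\ \ge\ \xi(z-x)-r\kappa/2.$$
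The right hand side is a continuous affine function of $z\in E$, and by (3.11) it is at least $r\kappa/2$ on $Z$. Hence $\Sigma'$ is exceptional. \hfill$\Box$

\bigskip
{\bf Remark 1.} Condition (2.1) holds whenever $D(A)$ is a Banach space $X$ continuously embedded in $H$. Let $U$ be the unit ball of $X$, and form the sets (3.1) for $A$. By Baire's theorem in $X$, some $F_m$ contains a ball $z+rU$. Being closed in $H$, it contains $z+r\overline U$. So $\overline U\subset X$, and we can take $c=0$ and $D_\mu=\mu\overline U$.

\section{Proof of Theorem 2}

If (a) holds, we apply Theorem 1 to $A$ or to $\partial\varphi$ and obtain (b) and (d). Here Step 1 is counted as a query at $c$, and at each query the latest $x_\mu$ (initially $c$) serves as the approximation. Applying (b) to $I+A$ gives (c). So we assume that $C$ has no inner point, and show that (c) and (d) fail.

The set $C$ has more than one point. A substitution $x=x^0+sx'$ with $s>0$, together with $A'x'=(Ax+x^0)/s$, preserves both statements. Hence we may assume that $C$ contains $0$ and a unit vector $e$. Put $e_j=e$ for odd $j$ and $e_j=0$ for even $j$. The absence of inner points is used only through the following lemma.

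\bigskip
{\bf Lemma 3.} {\it For every $u\in C$ and $\varepsilon,N>0$ there are a point $z\in C$ with $|z|\le1$ and a continuous affine function $\lambda$ on $H$ such that $\lambda\ge0$ on $C$, $\lambda(u)<\varepsilon$ and $\lambda(z)\ge N$.}

\medskip
{\it Proof.} Since $u$ is not an inner point, there is a $w\in C$ with $u+s(u-w)\notin C$ for all $s>0$. Take $0<t\le1$ with $t|w|\le1$, and put $z=tw$ and $s=\varepsilon t/N$. Separation gives a continuous affine $\lambda$ which is nonnegative on $C$ and negative at $u+s(u-w)$. Thus $0\le(1+s)\lambda(u)<s\lambda(w)$. Normalise so that $\lambda(w)=N/t$. Then $\lambda(u)<\varepsilon$, and $\lambda(z)\ge t\lambda(w)=N$ because $\lambda(0)\ge0$. \hfill$\Box$

\bigskip
Let a scheme be given, extended in any way to all finite sequences of germs. We construct the answers one at a time, together with integers $1=j_1\le j_2\le\cdots$. When the scheme has produced $u_n$ and $x_n$, we choose $z_n$ and $\lambda_n$ by Lemma 3 so that
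$$u_n\in U_n:=\{x\in C:\ \lambda_n(x)<6^{-n-1}\},\qquad \lambda_n(z_n)\ge40\cdot2^n.$$
We set $j_{n+1}=j_n+1$ if $|(x_n-e_{j_n},e)|<\frac13$, and $j_{n+1}=j_n$ otherwise. Let $J=\lim j_n\le\infty$.

Below we define a functional, and then an operator, from the whole sequences $\{\lambda_n\}$ and $\{j_n\}$. In each case we verify two properties.

\smallskip
(i) Its restriction to $U_n$ is given by a formula involving only $C$, $e$, $\lambda_1,\dots,\lambda_n$ and $j_1,\dots,j_n$.

(ii) The problem has a solution, and if $J<\infty$ then every solution $p$ satisfies $|p-e_J|\le\frac14$.

\smallskip
Since $U_n$ is a neighbourhood of $u_n$ in $C$, the formula in (i) defines the $n$th answer at the time it is needed, and all the answers are correct for the final problem. If $J=\infty$, then $(x_n,e)$ is infinitely often above $\frac23$ and infinitely often below $\frac13$, so $x_n$ has no weak limit. If $J<\infty$, then $|(x_n-e_J,e)|\ge\frac13$ for all large $n$, and by (ii) $x_n$ does not converge weakly to a solution. In both cases the scheme fails.

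To verify (ii) we use the points
$$b_j=\tfrac78\,e_j+\tfrac18\sum_{n\ge1}2^{-n}z_n\in C.$$
Since every $\lambda_n$ is affine and nonnegative on $C$,
\begin{equation}
|b_j|\le1,\qquad |b_j-e_j|\le\tfrac14,\qquad \lambda_n(b_j)\ge5\quad\text{for all } n,j. \tag{4.1}
\end{equation}

\bigskip
\emph{Failure of (d).} Let $h_j(x)=2^{-j}(1+|x-e_j|)$ and $h_\infty=0$. Then $h_j$ decreases pointwise to $h_\infty$. Put
$$\varphi_n=h_{j_n}+2^{-n}-\lambda_n,\qquad \varphi_\infty=h_J,$$
and let $\varphi=\sup_{1\le n\le\infty}\varphi_n$ on $C$ and $\varphi=+\infty$ outside $C$. This functional is convex and lower semicontinuous. For $x\in C$ we have $\limsup_{n\to\infty}\varphi_n(x)\le\varphi_\infty(x)$, so the supremum is finite and attained. A subgradient of a maximising $\varphi_n$ is a subgradient of $\varphi$. Hence $\operatorname{dom}\varphi=D(\partial\varphi)=C$.

On $U_n$ we have $\varphi_n>h_{j_n}+2^{-n-1}\ge\varphi_k$ for $n<k\le\infty$. So $\varphi=\max(\varphi_1,\dots,\varphi_n)$ there, which is (i). By (4.1), $\varphi_n(b_j)<0$ for finite $n$, and so $\varphi(b_j)=h_J(b_j)$. If $J=\infty$, then $\varphi\ge0=\varphi(b_1)$. If $J<\infty$, then $\varphi\ge h_J$ is coercive and attains its minimum. Every minimiser $p$ then satisfies $h_J(p)\le\varphi(p)\le h_J(b_J)$, so $|p-e_J|\le\frac14$. This is (ii).

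\bigskip
\emph{Failure of (c).} We first construct a monotone mapping $T:C\to H$. It is a subgradient of a maximum of affine functions, with a rotational term added wherever the maximising index $n$ has odd $j_n$.

Put $j_0=0$ and $j_\infty=J$, and interpret $2^{-\infty}$ and $3^{-\infty}$ as $0$. Define
$$\alpha_n=3^{-j_n}(2+2^{-n})\qquad(1\le n\le\infty)$$
and the affine functions
$$g_0(x)=-2(e,x)-1,\qquad g_n=\alpha_n-\lambda_n\quad(1\le n<\infty),\qquad g_\infty=\alpha_\infty.$$
The numbers $\alpha_n$ decrease to $\alpha_\infty$, and
\begin{equation}
g_n\le\alpha_n\le3^{1-j_n}\quad\text{on } C\qquad(1\le n\le\infty). \tag{4.2}
\end{equation}
So for $x\in C$ the maximum $g(x)=\max_{0\le n\le\infty}g_n(x)$ exists. Let $n(x)$ be the least index attaining it, and let $j(x)=j_{n(x)}$.

If $j(x)$ is an odd integer, let $m(x)$ be the least index maximising $g_m(x)$ among the finitely many $m$ with $j_m<j(x)$. Otherwise let $m(x)=n(x)$. Put
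$$\beta(x)=g(x)-g_{m(x)}(x)\ge0.$$
Let $\psi_j(t)=\frac12\max(3^jt-1,\,0)$ for odd $j$, and $\psi_j=0$ for even $j$ and for $j=\infty$. These functions are convex and nondecreasing. Let $\sigma(x)$ and $\sigma'(x)$ be the value and the right derivative of $\psi_{j(x)}$ at $g(x)$. By (4.2), $0\le\sigma(x)\le1$. We define
\begin{equation}
Tx=\bigl(1-\sigma(x)+\beta(x)\sigma'(x)\bigr)\,\nabla g_{n(x)}+\sigma(x)\,\nabla g_{m(x)}. \tag{4.3}
\end{equation}

\medskip
{\bf Lemma 4.} {\it $T$ is monotone on $C$.}

\medskip
{\it Proof.} Let $x,z\in C$, and write $n,m,j,\beta,\sigma,\sigma'$ for the values at $x$. By (4.3) and the convexity of $\psi_j$,
\begin{align*}
(Tx,\ z-x)&=(1-\sigma)g_n(z)+\sigma g_m(z)-g(x)+\beta\bigl[\sigma+\sigma'\cdot(g_n(z)-g(x))\bigr]\\
&\le(1-\sigma)g_n(z)+\sigma g_m(z)-g(x)+\beta\,\psi_j(g_n(z)).
\end{align*}

If $j(x)=j(z)$, then $g_n(z)\le g(z)$, $g_m(z)\le g(z)-\beta(z)$ and $\psi_j(g_n(z))\le\sigma(z)$. Hence
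\begin{equation}
(Tx,\ z-x)\le g(z)-g(x)-\sigma(x)\beta(z)+\beta(x)\sigma(z). \tag{4.4}
\end{equation}

If $j(x)<j(z)$, then both $g_n(z)$ and $g_m(z)$ are at most $g(z)-\beta(z)$. By (4.2), $g_n(z)\le g(z)\le3^{1-j(z)}\le3^{-j}$, so $\psi_j(g_n(z))=0$. Hence
\begin{equation}
(Tx,\ z-x)\le g(z)-g(x)-\beta(z). \tag{4.5}
\end{equation}

If $j(x)>j(z)$, then $\psi_j(g_n(z))\le1$ by (4.2). Hence
\begin{equation}
(Tx,\ z-x)\le g(z)-g(x)+\beta(x). \tag{4.6}
\end{equation}

Add (4.4) to itself with $x$ and $z$ interchanged, or add (4.5) to (4.6) with $x$ and $z$ interchanged. In either case $(Tx,z-x)+(Tz,x-z)\le0$. \hfill$\Box$

\bigskip
We extend $T$ in the standard way. Let $Ax=\emptyset$ for $x\notin C$, and for $x\in C$ let
\begin{equation}
Ax=\{y\in H:\ (Tz-y,\ z-x)\ge0\ \text{ for all } z\in C\}. \tag{4.7}
\end{equation}
By Lemma 4, $Tx\in Ax$, so $D(A)=C$. If $y\in Ax$ and $y'\in Ax'$, then adding the two inequalities (4.7) at $z=(x+x')/2$ gives $(y-y',x-x')\ge0$. So $A$ is monotone. To see that it is maximal, let $[x,y]$ be monotonically related to $A$, and let $z$ be the projection of $x$ onto $C$. Then $Tz+t(x-z)\in Az$ for all $t\ge0$. Thus $(y-Tz-t(x-z),\,x-z)\ge0$ for all $t\ge0$, which forces $x=z\in C$. Now $y\in Ax$ by (4.7).

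We verify (i). Since $j_n\le n$, we have $\alpha_n-\alpha_k\ge3^{-n}2^{-n-1}>6^{-n-1}$ for $n<k\le\infty$. So $g_n>g_k$ on $U_n$, and $m(x)\le n(x)\le n$ there. Hence $T$ on $U_n$ is determined by $g_0,\dots,g_n$ and $j_0,\dots,j_n$. For $x\in U_n$ it is enough to require the inequality in (4.7) for $z\in U_n$, because $t\mapsto(T(x+t(z-x)),\,z-x)$ is nondecreasing and $U_n$ is open in $C$. This proves (i).

Finally, $I+A$ has a unique zero $p$ by Minty's theorem [2]. Let $J<\infty$. We have $-\frac18\le(e,b_J)\le1$, and so by (4.1) and (4.2)
$$g_n(b_J)\le-4<-3\le g_0(b_J)<0<g_\infty(b_J)\qquad(1\le n<\infty).$$
Thus $n(b_J)=\infty$ and $j(b_J)=J$. If $J$ is even, then $Tb_J=\nabla g_\infty=0$. If $J$ is odd, then $m(b_J)=0$ and $\sigma(b_J)=\frac12$, so $Tb_J=\frac12\nabla g_0=-e$. In both cases $-e_J\in Ab_J$. As $-p\in Ap$, monotonicity gives $(e_J-p,\,p-b_J)\ge0$, that is,
$$|p-e_J|^2\le(e_J-p,\ e_J-b_J).$$
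Hence $|p-e_J|\le|b_J-e_J|\le\frac14$. This proves (ii) and completes the proof of Theorem 2.

\bigskip
{\bf Remark 2.} The two counterexamples cannot be merged into one strongly convex functional. Let $C$ be any separable closed convex set, $Q$ a countable dense subset, and $\varphi$ as in (d). We claim that $\gamma=\inf_Q\varphi$ is the minimum of $\varphi$. If not, the set $S=\{\varphi<\gamma\}$ is nonempty. Baire's theorem in $\overline S$ gives a point $s\in S$ and a ball $V$ around $s$ with $S\cap V\subset F_N$, where $F_N$ is formed for $\partial\varphi$. On $S\cap V$ we have $\varphi(x)\le\varphi(s)+N|x-s|$. After shrinking $V$, therefore, $\varphi\le\gamma-\varepsilon$ on $S\cap V$ for some $\varepsilon>0$. But $\varphi$ is continuous on the segment from $s$ to a point of $Q\cap V$, and so takes the value $\gamma-\varepsilon/2$ there, a contradiction.

Consequently, evaluating $\varphi$ along $Q$ and keeping the best point so far gives a minimising sequence, which converges strongly if $\varphi$ is strongly convex. On the positive cone of $\ell^2$, then, one scheme minimises all strongly convex functionals of this class, while no scheme finds the zeros of all strongly monotone operators.

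\bigskip
\bigskip
{\bf References}

\bigskip
[1] J.Y. Bello Cruz and A.N. Iusem: A strongly convergent direct method for monotone variational inequalities in Hilbert spaces. Numer. Funct. Anal. Optim. {\bf 30}, 23--36 (2009)

\smallskip
[2] H. Brezis: Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. Math. Studies {\bf 5}, North-Holland, 1973

\smallskip
[3] R.E. Bruck: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. {\bf 48}, 114--126 (1974)

\smallskip
[4] R. D\'{\i}az Mill\'an: A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640 (2026)

\smallskip
[5] I. Ekeland: On the variational principle. J. Math. Anal. Appl. {\bf 47}, 324--353 (1974)

\smallskip
[6] K. Fan: Minimax theorems. Proc. Nat. Acad. Sci. U.S.A. {\bf 39}, 42--47 (1953)

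\smallskip
[7] B. von Hohenbalken: Simplicial decomposition in nonlinear programming algorithms. Math. Programming {\bf 13}, 49--68 (1977)

\smallskip
[8] J.E. Kelley: The cutting-plane method for solving convex programs. J. Soc. Indust. Appl. Math. {\bf 8}, 703--712 (1960)

\smallskip
[9] A. Nemirovski, S. Onn and U.G. Rothblum: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. {\bf 35}, 52--78 (2010)

\smallskip
[10] A.S. Nemirovski and D.B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, 1983

\smallskip
[11] O. Nevanlinna: Global iteration schemes for monotone operators. Nonlinear Anal. {\bf 3}, 505--514 (1979)

\smallskip
[12] O. Nevanlinna: An iteration scheme for monotone operators in Hilbert spaces. Preprint No 22, Department of Mathematics, University of Oulu, 1978; on arXiv with a postscript, December 2021

\smallskip
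[13] A.I. Perov and V.V. Yurgelas: On the convergence of an iterative process. Zh. Vychisl. Mat. Mat. Fiz. {\bf 17}, 859--870 (1977)

\smallskip
[14] R.T. Rockafellar: Local boundedness of nonlinear, monotone operators. Michigan Math. J. {\bf 16}, 397--407 (1969)

\smallskip
[15] S. Simons: A convergence theorem with boundary. Pacific J. Math. {\bf 40}, 703--708 (1972)

\end{document}
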